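# Larger Buffers Can Collapse Throughput: Worst-Case Analysis of Handshake Data Gathering over Poisson Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Prasanna implement a maximum flow in a sensor network by a "request to send / clear to send" handshake, with a small buffer at each node. We ask what fraction of the flow this protocol is guaranteed to deliver. We consider acyclic flows through $n$ relays with buffers of $U$ packets, where transmission opportunities on the links are independent Poisson processes at the flow rates. For $U=1$ the protocol always delivers at least a quarter of the flow. For $U\ge2$, and $n$ at least a fixed power of $U$, we show that the worst-case fraction is $n^{-\Theta(1/U)}$. A second buffer slot at every node can therefore reduce the throughput by a factor polynomial in $n$. We also classify the monotone randomized handshakes in which all nodes follow the same rule and each side consults only its own buffer. As $n$ grows, the guarantee tends to exactly $1/4$ if the probabilities of requesting and of clearing sum to one at every buffer level. Otherwise it tends to zero. The bad networks have unit link capacities and a unique maximum flow, but unbounded degrees.

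## 1 Introduction

Data gathering in a sensor network is often planned as a flow problem. The solution assigns a rate to each link, but the sensors handle whole packets and can store only a few of them. Hong and Prasanna [6] bridge this gap with a simple protocol. A node that holds a packet requests permission to send it over the links that carry flow, and a neighbor grants permission if it has room. They report throughput of up to 95% of the optimum, and the simulation they describe has 40 nodes and a buffer threshold of 2.

In this paper, we ask how much of the flow the protocol delivers in the worst case when the timing of transmissions is random. One might expect a fraction that depends only on the buffer size $U$ and grows with it. We show that both expectations are false.

Networks with finite buffers have been studied from several directions. In [10], the throughput of a line of exponential servers is shown to be increasing and concave in the buffer sizes. In [9], the throughput of a line with fixed buffers is shown, under a tail condition on the service times, to stay positive as the line grows. In [13], a larger waiting room makes the throughput of a queue arbitrarily small, but the service times are not i.i.d. The effect of network size is studied in [8] for end-to-end wireless protocols, and in [14] for fork/join networks, where a node waits for all of its inputs. The closest model is that of [11], which treats a discrete-time form of the same forwarding rule on acyclic networks. There the throughput is estimated by treating the nodes as independent.

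Our model is also a misanthrope process [1]. The rates for which such processes have product-form invariant measures are known [1, 4], and [5] treats factorized rates with bounded occupancy. For the rules considered here, the condition is that the probabilities of requesting and of clearing sum to one at each buffer level. We call such rules *complementary*. The protocol of [6] is complementary only when $U=1$. It is then the exclusion process, whose current on a long line tends to $1/4$ [2].

Our study concerns all acyclic networks, and mainly the rules that have no product form. With Poisson links and at most $n$ relays, we obtain the following results.

- Among monotone handshakes used uniformly by all nodes (Section 2.2), only the complementary ones have a positive guarantee independent of $n$. That guarantee is exactly $1/4$, whatever the buffer size (Theorem 1).
- For the protocol of [6] with $U\ge2$, the guarantee is $n^{-\Theta(1/U)}$ once $n$ exceeds a fixed power of $U$ (Theorem 2).
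- To guarantee a $1-\varepsilon$ fraction with this protocol, buffers of size $\Theta(\varepsilon^{-1}\log n)$ are necessary and sufficient, for $\varepsilon\le 1/2$ and $n$ at least a fixed power of $1/\varepsilon$ (Corollary 2).

The lower bounds on throughput are short applications of known product forms. The main contribution is the upper bounds. We show that any failure of the product-form condition creates a correlation of a definite sign across a link. This correlation can be used to pump packets from emptier nodes to fuller ones. A cascade of such pumps blocks the source and starves the sink. We know of no earlier result showing that product form is necessary for a size-independent guarantee.

Section 2 gives the model. Section 3 proves the lower bounds, and Section 4 constructs the bad networks. The theorems are assembled in Section 5, and Section 6 discusses their limits.

## 2 Data Gathering with Finite Buffers

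### 2.1 Network Model

A *network* is a finite directed acyclic graph without isolated nodes, in which parallel links are allowed. It has a source $s$ with no entering link and a sink $r$ with no leaving link. The other nodes are *relays*. Each link $e$ has a rate $f_e>0$.

Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total rates into and out of $v$. We assume that $f$ is a *relaxed flow* in the sense of [6], that is, $\mathrm{out}(v)\ge\mathrm{in}(v)$ at every relay. Its value is $|f|=\mathrm{out}(s)$.

A *unit network* has no parallel links, has $f\equiv1$, and has equal in-degree and out-degree at every relay. If its links are given capacity 1 and the energy budgets do not bind, then $f$ is its only maximum flow, relaxed or not. Indeed, once the links out of $s$ are saturated, all other links are forced in topological order. All our upper bounds use unit networks, so a different flow algorithm cannot avoid them.

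### 2.2 Handshake Rules

Relay $v$ holds $\beta_v\in\{0,\dots,U\}$ packets. The source is always full and the sink is always empty, so $\beta_s\equiv U$ and $\beta_r\equiv0$. A *rule* is a pair of functions $\sigma,\tau$ with

$$0=\sigma(0)<\sigma(1)\le\dots\le\sigma(U)=1,\qquad 1=\tau(0)\ge\dots\ge\tau(U-1)>\tau(U)=0 .$$

Each link $e=(u,v)$ has an independent Poisson clock of rate $f_e$. When it rings, $u$ requests with probability $\sigma(\beta_u)$, and $v$ independently clears with probability $\tau(\beta_v)$. If both happen, one packet moves from $u$ to $v$. No packet is dropped. The Poisson timing is our assumption, since [6] specifies no stochastic model of transmission times.

The protocol of [6] is the *greedy rule*: $\sigma(k)=1$ for $k>0$, and $\tau(k)=1$ for $k<U$. For any rule, define

$$\gamma=\max_k|\sigma(k)+\tau(k)-1| .$$

The rule is *complementary* if $\gamma=0$. An example is $\sigma(k)=k/U$, $\tau(k)=1-k/U$. The greedy rule has $\gamma=0$ for $U=1$ and $\gamma=1$ for $U\ge2$.

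### 2.3 The Throughput Guarantee Problem

Every relay has a path to $r$, so the empty state can be reached from every state. The chain $\beta$ therefore has a unique stationary law. The *throughput* $\theta$ is the stationary rate at which packets reach $r$, and the *efficiency* is $\theta/|f|$.

**Given:** A rule $(\sigma,\tau)$ and an integer $n\ge1$.

**Find:** The infimum $\eta(n)$ of the efficiency over all networks with at most $n$ relays.

For the greedy rule with buffer size $U$ we write $\eta_U(n)$.

## 3 Throughput Achieved on Every Network

### 3.1 A Potential Function

We use the Markov reward method of van Dijk and Puterman [12]. It replaces the unknown stationary law by a bound on the increments of a potential.

Let $1_v$ be the unit vector of relay $v$, and put $1_s=1_r=0$. A term with a zero factor $\sigma$ or $\tau$ is read as zero.

**Lemma 1.** *There is a function $\Phi$ on the states such that $0\le\Phi(\beta+1_v)-\Phi(\beta)\le1$ whenever $\beta_v<U$, and such that for every state $\beta$,*

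$$\theta=\sum_e f_e\,g_e(\beta),\qquad g_{(u,v)}(\beta)=\sigma(\beta_u)\tau(\beta_v)\big[\Phi(\beta-1_u+1_v)-\Phi(\beta)+\mathbf 1\{v=r\}\big]. \tag{1}$$

*In particular, $g_e\ge0$ for links at $s$ or $r$.*

**Proof:** Let $\omega(\beta)$ be the delivery rate in state $\beta$, and put $\Phi(\beta)=\int_0^\infty(\mathbb E_\beta\,\omega(\beta(t))-\theta)\,dt$. The integral converges because the chain is finite and has one closed class. The generator maps $\Phi$ to $\theta-\omega$, which is (1).

Run two copies from $\beta$ and $\beta+1_v$ with the same clocks. At each ring, use one uniform random variable to decide the transfer in both copies. Suppose the second copy exceeds the first by one packet at $x$.

A transfer out of $x$ is at least as likely in the second copy. If it occurs only there, the extra packet moves to the head of the link. A transfer into $x$ is at least as likely in the first copy. If it occurs only there, the extra packet moves to the tail of the link. All other links act identically.

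The copies coincide once the extra packet reaches $s$ or $r$. Hence at all times the second copy has delivered either zero or one more packet than the first. Taking expectations and letting time tend to infinity gives the bound on the increments. □

Since (1) holds in every state, we may average it over any law we choose. For $z>0$, let $\pi_z$ be the law on $\{0,\dots,U\}$ with

$$\pi_z(k+1)\,\sigma(k+1)=z\,\pi_z(k)\,\tau(k)\qquad(0\le k<U).$$

Writing $\pi_z[\cdot]$ for the mean, we have for every function $\varphi$

$$\pi_z[\sigma(k)\varphi(k-1)]=z\,\pi_z[\tau\varphi],\qquad \pi_z[\tau(k)\varphi(k+1)]=z^{-1}\pi_z[\sigma\varphi]. \tag{2}$$

Put $p(z)=\pi_z[\sigma]$ and $q(z)=\pi_z[\tau]$. By (2), $p(z)=zq(z)$. Since $\pi_z(k)\propto z^k\pi_1(k)$, the laws $\pi_z$ increase stochastically with $z$. Thus $p$ increases continuously from 0 to 1, and $q$ decreases continuously from 1 to 0.

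Given a law on the states and a relay $v$, define

$$A_v=\mathbb E\big[\tau(\beta_v)(\Phi(\beta+1_v)-\Phi(\beta))\big],\qquad R_v=\mathbb E\big[\sigma(\beta_v)(\Phi(\beta)-\Phi(\beta-1_v))\big].$$

Both lie in $[0,1]$.

**Lemma 2.** *If $\beta_v$ has law $\pi_z$ and is independent of the other coordinates, then $A_v=q(z)H_v$ and $R_v=p(z)H_v$ for some $H_v\in[0,1]$.*

**Proof:** Lemma 1 gives $0\le A_v\le q(z)$. Applying (2) to the increments of $\Phi$ in coordinate $v$ gives $R_v=zA_v$. □

### 3.2 Two Lower Bounds

**Lemma 3.** *Under a complementary rule, every network has efficiency at least $1/4$.*

**Proof:** Let the relays be independent with law $\pi_1$, so that $p=q=1/2$. Abbreviate $\sigma(\beta_v)$ and $\tau(\beta_v)$ to $\sigma_v$ and $\tau_v$. By (2), $A_v=\mathbb E[(2\sigma_v-1)\Phi]$. For a link between two relays, (2) gives

$$\mathbb E\,g_{(u,v)}=\mathbb E[(\tau_u\sigma_v-\sigma_u\tau_v)\Phi]=\mathbb E[(\sigma_v-\sigma_u)\Phi]=(H_v-H_u)/4 .$$

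Links $(s,v)$, $(u,r)$ and $(s,r)$ give $H_v/2$, $(1-H_u)/2$ and $1$, respectively. With $H_s=0$ and $H_r=1$, every link therefore has $\mathbb E\,g_{(u,v)}\ge(H_v-H_u)/4$. By (1),

$$4\theta\ge\sum_{e=(u,v)}f_e(H_v-H_u)=|f|+\sum_{\text{relays }v}(\mathrm{out}(v)-\mathrm{in}(v))(1-H_v)\ge|f| .\qquad\square$$

**Lemma 4.** *For all $n,U\ge1$, we have $\eta_U(n)\ge\frac{U}{U+1}\big((U+1)n\big)^{-1/U}$.*

**Proof:** Fix $0<\rho<1$. Consider the same network with infinite buffers and with the rates out of $s$ multiplied by $\rho$. Define $\rho_s=\rho$ and, in topological order, $\rho_v\,\mathrm{out}(v)=\sum_{e=(u,v)}f_e\rho_u$ for the relays.

Since $f$ is a relaxed flow, $\rho_v\le\rho$. The numbers $f_e\rho_u$ form a conserved acyclic flow of value $\rho|f|$, so $\rho_v\,\mathrm{out}(v)\le\rho|f|$. By Jackson's theorem [7], this system has a stationary law with $\Pr(\beta_v\ge k)=\rho_v^k$. Its delivery rate is $\rho|f|$.

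Let $\hat\beta$ be $\beta$ truncated at $U$ in each coordinate, and let $\tilde\Phi(\beta)=\Phi(\hat\beta)$. For $e=(u,v)$ put

$$\tilde g_e(\beta)=\mathbf 1\{\beta_u>0\}\big[\tilde\Phi(\beta-1_u+1_v)-\tilde\Phi(\beta)+\mathbf 1\{v=r\}\big],$$

with the first factor replaced by $\rho$ if $u=s$. Since $\tilde\Phi$ is bounded, stationarity gives $\sum_ef_e\,\mathbb E\tilde g_e=\rho|f|$. We compare $\tilde g_e(\beta)$ with $g_e(\hat\beta)$ using Lemma 1.

- If $v$ is a relay with $\beta_v\ge U$, then $\tilde g_e(\beta)\le0=g_e(\hat\beta)$.
- Otherwise, if $u=s$, then $\tilde g_e(\beta)=\rho\, g_e(\hat\beta)\le g_e(\hat\beta)$.
- In the remaining case, the two are equal if $\beta_u\le U$, and differ by at most 1 if $\beta_u>U$.

Hence

$$\rho|f|\le\theta+\sum_{\text{relays }u}\mathrm{out}(u)\rho_u^{U+1}\le\theta+n|f|\rho^{U+1}.$$

Take $\rho=((U+1)n)^{-1/U}$. □

## 4 Networks with Low Throughput

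We first reduce the construction of a bad network to that of a smaller object, which may have cycles and in which we may calculate as if most nodes were independent. We then build such an object out of pumps.

### 4.1 Problem Reduction

A *template* is a finite directed multigraph without loops or isolated nodes. It has a source $s$ with no entering link and a sink $r$ with no leaving link. Every other node has equal in-degree and out-degree. These other nodes are partitioned into *blocks* of two kinds.

- A *hub* is a single node $x$. It carries a law $\pi_z$, where $z$ may depend on $x$. We write $p_x=p(z)$ and $q_x=q(z)$.
- A *pair* consists of two nodes joined by a single *inner* link.

All other links are *outer*. Every outer link must have a hub as at least one endpoint.

Each pair carries a stationary law of the following chain on $\{0,\dots,U\}^2$:

- a link from a hub $x$ to a member $y$ adds a packet at $y$ at rate $p_x\tau(\beta_y)$;
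- a link from a member $y$ to a hub $x$ removes a packet from $y$ at rate $\sigma(\beta_y)q_x$;
- the inner link follows the rule, with a clock of rate 1.

For a member $y$, let $p_y$ and $q_y$ be the means of $\sigma(\beta_y)$ and $\tau(\beta_y)$ under this law. Put $p_s=q_r=1$. The *nominal current* of an outer link $(a,b)$ is $p_aq_b$. The *excess* of a hub is the nominal current entering it minus the nominal current leaving it.

**Lemma 5.** *Suppose a template has $m$ links and $N$ hubs, and $s$ has out-degree $F$. Suppose every block law gives each state probability at least $\kappa>0$. Let $J$ be the nominal current into $r$, and let $\Delta$ be the sum of the positive excesses. Then there is a unit network with at most $4m^3$ relays and efficiency at most*

$$\frac1F\Big(J+\Delta+2+\frac{NU\sqrt m}{\kappa}\Big).$$

**Proof:** *Construction.* Let $T=m^2$. Give the outer links distinct labels $\ell\in\{1,\dots,m\}$, and give the inner links label 0. Take a relay $(y,t)$ for each template node $y\ne s,r$ and each $1\le t\le T$. Copy each link at $s$ or $r$ once for every $t$.

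For any other link $(a,b)$, with label $\ell$, insert a link from $(a,t)$ to $(b,t+\ell)$ whenever at least one of the two indices lies in $[1,T]$. Replace a missing tail by $s$ and a missing head by $r$, and call these links *cut*. There are at most $m(m+1)\le2T$ cut links. All rates are 1.

Each relay has the degrees of its template node, and $|f|\ge TF$. Between relays, outer links increase the index $t$, and no two inner links are consecutive. The network is therefore acyclic. Since the labels are distinct, there are no parallel links between relays.

*Averaging.* We average (1) over the law in which the copies of the blocks are independent, each with its block law. A relay inherits the numbers $p,q$ of its template node.

Write $\Phi=\sum_S\Phi_S$ for the Hoeffding (Efron–Stein) decomposition [3] over sets $S$ of block copies. Here $\Phi_S$ depends only on the blocks in $S$, and has mean zero in each of them when the others are fixed. The terms are orthogonal, and $\sum_{S\ni X}\|\Phi_S\|_2^2$ is the expected variance of $\Phi$ given all blocks other than $X$. If $X$ is a hub, then by Lemma 1 the function $\Phi$ varies by at most $U$ as $X$ varies. So

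$$\sum_{S\ni X}\|\Phi_S\|_2^2\le U^2/4. \tag{3}$$

Consider an outer link $e=(a,b)$ between relays in blocks $X$ and $Y$, respectively. Terms $\Phi_S$ with $S\not\subseteq\{X,Y\}$ contribute nothing to $\mathbb E g_e$, and the constant term cancels. Likewise, only $\Phi_{\{X\}}$ contributes to $R_a$, and only $\Phi_{\{Y\}}$ contributes to $A_b$. Each joint state of $X$ and $Y$ has probability at least $\kappa^2$, so $\max|\Phi_{\{X,Y\}}|\le\|\Phi_{\{X,Y\}}\|_2/\kappa$. Therefore

$$\mathbb E g_e\le p_aA_b-q_bR_a+\frac2\kappa\|\Phi_{\{X,Y\}}\|_2 . \tag{4}$$

Charge the last term to an endpoint of $e$ that is a hub. The links charged to one hub copy lead to distinct blocks, because their index differences $\pm\ell$ are distinct. There are at most $m$ of them. By (3) and the Cauchy–Schwarz inequality, each hub copy is charged at most $U\sqrt m/\kappa$.

An uncut link $(s,b)$ contributes $p_sA_b$. An uncut link $(a,r)$ contributes $-q_rR_a$ plus its nominal current. A cut copy of $(a,b)$ contributes $A_b\le p_aA_b+1$ if its tail was replaced, and $p_a-R_a\le-q_bR_a+1$ if its head was replaced.

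Now collect the terms $p_aA_b$ at the block of $b$, and the terms $-q_bR_a$ at the block of $a$. At a hub copy $x$, Lemma 2 shows that they sum to $H_x$ times the excess. At a copy of a pair, add the term $\mathbb Eg_e$ of the inner link. The total is then the mean of the pair's generator applied to $\Phi$. This is zero, since the pair is stationary and independent of the other blocks. Altogether,

$$\theta\le T\big(J+\Delta+2+NU\sqrt m/\kappa\big).$$

*Removing parallel links.* Place a new relay on every link at $s$ or $r$. The result is a unit network with the same $|f|$ and at most $Tm+2TF+2T\le4m^3$ relays.

To see that the throughput does not increase, regard $\Phi$ as a function that ignores the new relays. Add its drift to the rate at which packets enter the new relays next to $r$. The result is the sum in (1), with each term at $s$ or $r$ multiplied by a factor in $[0,1]$. Those terms are nonnegative, so the result is at most $\theta$ in every state. Its stationary mean is the new throughput. □

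### 4.2 A Pump

Consider first a simple example. Take the greedy rule with $U=2$ and $z=1$, so that $p=q=2/3$. A link between two independent nodes carries current $4/9$.

Now put two nodes in series, joined by a link of rate 1. Offer packets to the first at rate $2/3$, and offer to remove them from the second at rate $2/3$. The stationary weights of the states $(0,0),(0,1),\dots,(2,2)$ are $81,81,63,66,84,81,88,66,81$. The link carries $304/691$, which is less than $4/9$.

A forward link of this correlated kind and a backward link between independent nodes together carry no net flow. Yet they move packets backward. We now prove such an inequality for every non-complementary rule and every $z$.

For an integer $M$, call $z$ *$M$-regular* if $\gamma$, $\tau(U-1)$ and all the $\pi_z(k)$ are at least $1/M$. This forces $U\ge2$ and $M\ge U+1\ge3$. Put $K=M^{23}$.

A *pump* from hub $x$ to hub $x'$ is a pair with inner link $(u,v)$ and the following outer links:

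- $K$ links from $x$ to $u$, and $K-1$ links from $u$ to $x$;
- $K-1$ links from $x'$ to $v$, and $K$ links from $v$ to $x'$.

Both members have in-degree and out-degree $K$. The chain of the pair is irreducible. Let $\mu$ be its stationary law, and let $j=\mu[\sigma(\beta_u)\tau(\beta_v)]$ be the *current* of the pump. The means of $\beta_u$ and $\beta_v$ are stationary. Hence the pump takes net nominal current $j$ from $x$ and gives net nominal current $j$ to $x'$.

**Lemma 6.** *Suppose $x$ has an $M$-regular parameter $z$. Write $p,q$ for the numbers of $x$ and $p',q'$ for those of $x'$. If $|p-p'|\le K^{-2}$ and $|q-q'|\le K^{-2}$, then $\mu$ gives every state probability at least $M^{-3}$, and*

$$pq-10M^{-18}\le j\le p'q-K^{-2}.$$

**Proof:** Define the operators

$$B\varphi(k)=\tau(k)(\varphi(k+1)-\varphi(k)),\qquad D\varphi(k)=\sigma(k)(\varphi(k-1)-\varphi(k)),$$
$$P\varphi(a,b)=\sigma(a)\tau(b)(\varphi(a-1,b+1)-\varphi(a,b)).$$

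Subscripts 1 and 2 indicate the coordinate on which an operator acts or a function depends. The generator of the pair is $K\mathcal G+\mathcal A+\mathcal E$, where

$$\mathcal G=pB_1+qD_1+pB_2+qD_2,\qquad \mathcal A=P-qD_1-pB_2,$$
$$\mathcal E=(K-1)(p'-p)B_2+K(q'-q)D_2 .$$

With respect to the supremum norm, $\|\mathcal G\|\le8$, $\|\mathcal A\|\le6$ and $\|\mathcal E\|\le4/K$.

*Step 1: $\mu$ is close to $\nu=\pi_z\otimes\pi_z$.* Since $p=zq$, the chain $pB+qD$ is reversible for $\pi_z$. Also $p\ge\pi_z(U)\ge1/M$. Its Dirichlet form therefore satisfies

$$\sum_{k<U}\pi_z(k)\,p\,\tau(k)\,(\varphi(k+1)-\varphi(k))^2\ge\frac{(\max\varphi-\min\varphi)^2}{M^3U}\ge M^{-4}\,\mathrm{Var}_{\pi_z}\varphi .$$

So $-\mathcal G$ is self-adjoint on $L^2(\nu)$, its kernel consists of the constants, and its other eigenvalues lie in $[M^{-4},8]$.

Let $Z$ be the inverse of $-\mathcal G$ on functions of mean zero, extended by zero on the constants. Every state has $\nu$-probability at least $M^{-2}$, so

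$$\|Z\varphi\|_\infty\le M\|Z\varphi\|_2\le M^5\|\varphi\|_\infty .$$

Stationarity of $\mu$, applied to $Z\varphi$, gives

$$K(\mu[\varphi]-\nu[\varphi])=\mu[(\mathcal A+\mathcal E)Z\varphi], \tag{5}$$

and hence

$$|\mu[\varphi]-\nu[\varphi]|\le\frac{10M^5}{K}\|\varphi\|_\infty=10M^{-18}\|\varphi\|_\infty . \tag{6}$$

For indicators, (6) shows that every state has probability at least $M^{-2}-10M^{-18}\ge M^{-3}$. For $\psi=\sigma_1\tau_2$, it gives the lower bound on $j$.

Next apply (5) to $\psi$, and (6) to $\mathcal AZ\psi$. We obtain

$$K(j-pq)\le\nu[\mathcal AZ\psi]+\frac{60M^{10}+4M^5}{K}\le\nu[\mathcal AZ\psi]+\frac{64M^{10}}K . \tag{7}$$

*Step 2: the leading term is negative.* By (2) and $p=zq$,

$$\nu[P\varphi]=\nu[(\tau_1\sigma_2-\sigma_1\tau_2)\varphi],$$
$$\nu[qD_1\varphi]=\nu[(p\tau_1-q\sigma_1)\varphi],\qquad \nu[pB_2\varphi]=\nu[(q\sigma_2-p\tau_2)\varphi].$$

Put $\bar\sigma=\sigma-p$ and $\bar\tau=\tau-q$. Then $\nu[\mathcal A\varphi]=\langle W,\varphi\rangle$ in $L^2(\nu)$, where

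$$W=\tau_1\sigma_2-\sigma_1\tau_2+(q\sigma-p\tau)_1-(q\sigma-p\tau)_2=\bar\tau_1\bar\sigma_2-\bar\sigma_1\bar\tau_2 . \tag{8}$$

Let $\mathcal S$ be the space of antisymmetric functions that have mean zero in each coordinate separately. It contains $W$. It is invariant under $\mathcal G$, and hence under $Z$, because $\mathcal G$ commutes with swapping the coordinates and with averaging either one. Moreover,

$$\psi=pq+q\bar\sigma_1+p\bar\tau_2+\tfrac12(\bar\sigma_1\bar\tau_2+\bar\tau_1\bar\sigma_2)-\tfrac12W ,$$

and all terms but the last are orthogonal to $\mathcal S$. Therefore

$$\nu[\mathcal AZ\psi]=\langle ZW,\psi\rangle=-\tfrac12\langle ZW,W\rangle\le-\tfrac1{16}\|W\|_2^2 .$$

By the first expression in (8), for every $k$,

$$W(0,k)+W(k,U)+W(U,0)=\sigma(k)+\tau(k)-1 .$$

So $|W|\ge\gamma/3$ in some state, and $\|W\|_2^2\ge1/(9M^4)$. Substituting in (7) and using $M\ge3$,

$$K^2(j-pq)\le-\frac{M^{19}}{144}+64M^{10}\le-2 .$$

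Since $p'q\ge pq-K^{-2}$, the upper bound on $j$ follows. □

### 4.3 A Cascade of Pumps

The quantity $p'q$ in Lemma 6 is the nominal current of a link from $x'$ back to $x$. A pump and a return link thus move packets toward $x$, even when $x$ is slightly fuller than $x'$. Many such steps in series can sustain a large difference in occupancy.

**Lemma 7.** *Let $z_-\le z_+$, and suppose every $z\in[z_-,z_+]$ is $M$-regular. Let $\lambda$ be the minimum of $p(z)q(z)$ on this interval. Then there is a unit network with at most $M^{1044}$ relays and efficiency at most*

$$p(z_-)+q(z_+)-\lambda+M^{-2}.$$

**Proof:** Let $w=2K^2$ and $F=K^{10}$. The function $p-q$ is continuous and increasing, with values in $[-1,1]$. So we can choose $z_+=z_0\ge z_1\ge\dots\ge z_w=z_-$ such that $p-q$ changes by at most $K^{-2}$ at each step. Since $p$ and $q$ move in opposite directions, each of them also changes by at most $K^{-2}$.

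Take hubs $x_0,\dots,x_w$ with these parameters. Let $j_i$ be the current of a pump from $x_{i-1}$ to $x_i$. Put $j_i'=p(z_i)q(z_{i-1})$ and $j_*=\min_ij_i$. By Lemma 6,

$$K^{-2}\le j_i'-j_i\le1,\qquad j_*\ge\lambda-10M^{-18}.$$

Define

$$y_i=\Big\lfloor\frac{F(j_i-j_*)}{j_i'-j_i}\Big\rfloor\le FK^2 .$$

The template has $F$ links from $s$ to $x_0$ and $F$ links from $x_w$ to $r$. For each $i$, it has $F+y_i$ pumps from $x_{i-1}$ to $x_i$, and $y_i$ links from $x_i$ to $x_{i-1}$. Stage $i$ gives $x_{i-1}$ a surplus of $F$ leaving links, and gives $x_i$ a surplus of $F$ entering links. All degrees are therefore balanced.

The net nominal current through stage $i$ is

$$c_i=(F+y_i)j_i-y_ij_i'=Fj_i-y_i(j_i'-j_i)\in[Fj_*,\,Fj_*+1].$$

The excesses are bounded as follows.

- At $x_0$, the excess is $Fq(z_0)-c_1\le F(q(z_+)-j_*)$. This bound is nonnegative, since $j_*\le j_1'\le q(z_0)$.
- At $x_i$ with $0<i<w$, it is $c_i-c_{i+1}\le1$.
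- At $x_w$, it is $c_w-Fp(z_w)\le F(j_w'-p(z_w))\le0$.

Since $J=Fp(z_-)$, we get

$$J+\Delta\le F\big(p(z_-)+q(z_+)-j_*\big)+w .$$

Each pump has $4K-1$ links, so $m\le\sum_i4K(F+y_i)\le16K^{15}$. Also $N\le3K^2$ and $U\le M$, and we may take $\kappa=M^{-3}$. The bound of Lemma 5 exceeds $p(z_-)+q(z_+)-\lambda$ by at most

$$10M^{-18}+\frac{w+2}F+\frac{3K^2\cdot M^4\cdot4K^{15/2}}{K^{10}}\le10M^{-18}+4K^{-8}+12M^{-15/2}\le M^{-2}.$$

The number of relays is at most $4m^3\le2^{14}M^{1035}\le M^{1044}$. □

## 5 Worst-Case Throughput of the Protocol

All statements in this section refer to the model of Section 2.

**Theorem 1.** *Fix a buffer size $U$ and a rule $(\sigma,\tau)$.*

*(a) If the rule is complementary, then $\eta(n)\ge1/4$ for all $n$, and $\eta(n)\to1/4$ as $n\to\infty$.*

*(b) Otherwise $\eta(n)=O(n^{-1/(1044U)})$, where the implied constant depends on the rule.*

*The upper bounds hold already for unit networks.*

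**Proof:** (a) The lower bound is Lemma 3. For the limit, fix $1/4<\alpha<1$. Put $p_0=1$, and put $p_{i+1}=1-\alpha/p_i$ as long as $p_i>\alpha$. Then

$$p_i-p_{i+1}=p_i+\alpha/p_i-1\ge2\sqrt\alpha-1>0 .$$

So the sequence stops at some $p_w\le\alpha$, and $p_1,\dots,p_w\in(0,1)$.

Take hubs $x_1,\dots,x_w$ with $p_{x_i}=p_i$. Since the rule is complementary, $q_{x_i}=1-p_i$. Join consecutive nodes of $s,x_1,\dots,x_w,r$ by $F$ parallel links. Every link has nominal current $\alpha$, except that the links into $r$ have $p_w$. Hence $J+\Delta=F\alpha$ and $m=(w+1)F$. Lemma 5 gives efficiency at most $\alpha+O(F^{-1/2})$. Let $F\to\infty$, and then let $\alpha\to1/4$.

(b) Choose an integer $M_0$ for which $z=1$ is $M_0$-regular. For an integer $L\ge1$, let $z_\pm=L^{\pm1}$. On $[z_-,z_+]$ we have $\pi_z(k)\ge L^{-U}\pi_1(k)$, so Lemma 7 applies with $M=M_0L^U$.

From $p=zq$ we get $p(z_-)\le1/L$ and $q(z_+)\le1/L$. Thus there is a unit network with at most $(M_0L^U)^{1044}$ relays and efficiency at most $3/L$. Take the largest $L$ for which this number of relays is at most $n$. □

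**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $U\ge2$ and $n\ge U^C$, the greedy rule satisfies*

$$n^{-2/U}\le\eta_U(n)\le n^{-c/U}.$$

*The upper bound holds already for unit networks.*

**Proof:** We have $U/(U+1)\ge e^{-1/U}$, and $e(U+1)\le n$ if $C$ is large. The lower bound now follows from Lemma 4.

For the upper bound, note that the greedy rule has $\pi_z(k)\propto z^k$ and $p(z)=q(1/z)$. For an integer $L\ge1$, let $z_\pm=L^{\pm1/U}$. Every $z\in[z_-,z_+]$ is $M$-regular for $M=(U+1)L$. Put $\rho=p(z_-)=q(z_+)$. Then $1/M\le\rho\le L^{-1/U}$.

For $z_-\le z\le1$ we have $p(z)\ge\rho$ and $q(z)=1-\pi_z(U)\ge U/(U+1)$. The range $1\le z\le z_+$ is symmetric. So $\lambda\ge\rho U/(U+1)$. Also $M^{-2}\le\rho/(U+1)$. Lemma 7 gives efficiency at most

$$\rho\Big(1+\frac2{U+1}\Big)\le\Big(\frac{e^2}L\Big)^{1/U}.$$

Choose $L=\lfloor n^{1/1044}/(U+1)\rfloor$, so that the network has at most $n$ relays. If $C$ is a large enough absolute constant, then $L\ge e^2n^{1/2000}$. This proves the bound with $c=1/2000$. □

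**Corollary 1.** *For every large $n$, there is a unit network with at most $n$ relays on which the greedy rule has efficiency at least $1/4$ with $U=1$, and at most $n^{-c/2}$ with $U=2$.*

**Proof:** Apply Lemma 3 to the network given by Theorem 2 for $U=2$. □

**Corollary 2.** *There is an absolute constant $C'$ such that for $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-C'}$, the least $U$ with $\eta_U(n)\ge1-\varepsilon$ is $\Theta(\varepsilon^{-1}\log n)$.*

**Proof:** Let $U_0=\lceil2\varepsilon^{-1}\ln n\rceil$. If $C'$ is large, then $n\ge U_0^C$, and Theorem 1(a) gives $\eta_1(n)<1/2$. By Theorem 2, $\eta_{U_0}(n)\ge e^{-\varepsilon}\ge1-\varepsilon$.

Conversely, suppose $2\le U\le U_0$ and $\eta_U(n)\ge1-\varepsilon$. Then $n^{-c/U}\ge1-\varepsilon\ge e^{-2\varepsilon}$, so $U\ge c\ln n/(2\varepsilon)$. □

## 6 Conclusion

We determined, up to a constant factor in the exponent, the worst-case throughput of the handshake protocol of [6] on large acyclic networks with Poisson links. One-packet buffers guarantee a quarter of the flow. No larger fixed buffer size guarantees any positive fraction independent of the network size. Within the class of rules in Section 2.2, randomizing the two halves of the handshake can restore the quarter but cannot exceed it.

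These are worst-case results. We did not optimize the constants, and the networks constructed are far larger than those simulated in [6], so the two sets of findings do not conflict. The exact constant in the exponent of Theorem 2 is not determined here. Our proof also needs hubs of large degree to control correlations. We do not know whether the greedy rule collapses on networks of bounded degree, or on the geometric graphs typical of sensor deployments.
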